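# Safety Guarantees for Velocity Obstacle Barrier Functions: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haraldsen, Wiig, Ames and Pettersen control a unicycle with two barrier functions built from the velocity obstacle. Their main theorem states that three bounds on speed, acceleration and turning rate make the safe set forward invariant. We show that this fails for every choice of parameters that allows the obstacle to move, and that the set can contain states from which collision is unavoidable. The theorem therefore has no proof at its stated strength. We prove a corrected theorem for one obstacle under the same three bounds. The vehicle must start faster than the obstacle by the speed margin, and the speed barrier is changed to maintain this. Full input is applied where an optimization is infeasible. The guaranteed angular margin is capped at an explicit value, which cannot be raised in general. For a static obstacle, the original safe set and all original margins are recovered. The proof rests on one increasing map of the circle and uses no barrier function theorem.

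## I. Introduction

A ship or a fixed-wing aircraft cannot avoid a moving obstacle by stopping. It has to turn, and it can only do so at a limited rate. A safety guarantee for such a vehicle must show that the available inputs suffice against every permitted motion of the obstacle.

Control barrier functions (CBFs) [2] express safety as an inequality on the input, and nonsmooth versions allow several conditions to be combined [3]. With bounded inputs, the difficulty is to show that the inequality can be met, as emphasized in [4]. For moving obstacles, natural candidates come from collision cones [5] and velocity obstacles (VOs) [6]. Recent CBFs of this kind treat the two cone edges as alternatives [7], shift the cone [8], or contract a parabolic safe set to allow for obstacle maneuvers [9]. These results concern other barriers than the ones studied here.

For unicycles, cone-based guarantees go back to [10], to the constant avoidance angle method [11], and to the analysis of the VO algorithm at constant vehicle speed [12]. The closest work is that of Haraldsen, Wiig, Ames and Pettersen [1], who let the speed vary and use one CBF for speed and another for heading. Their Theorem 2 asserts forward invariance of the joint safe set under explicit bounds.

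That assertion is false, so we cannot give a simpler proof of it as stated. We disprove it, and give a short proof of a corrected statement for one obstacle under the same bounds. We keep the steering optimization of [1] and specify the input when it is infeasible. The correction has two restrictions:

1. The vehicle must initially be faster than the obstacle by the speed margin, and the speed barrier is replaced by one that preserves this.
2. The guaranteed angular margin is at most an explicit angle $\sigma$.

Examples show that neither restriction can simply be dropped. Both disappear for a static obstacle.

The speed part of the proof is a single inequality. For the heading, we view the VO angle formula as a map from relative directions to headings. Two elementary properties of this map give the continuity of the barrier, the uniqueness of the active edge, the direction in which that edge rotates, and a bound on the clearance. They replace the nonsmooth CBF theory, the cited geometric fact, and the separate collision lemma used in [1].

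Several ingredients are not ours. The estimate of the turning rate follows [1]. The sign of the edge rotation is credited there to [10], [12]. A speed advantage over the obstacle is a standard assumption [11], [12], and obtaining clearance from an angular margin is the idea behind [11].

Section II fixes the solution concept, and Section III describes the geometry. Section IV states the original claim and proves the corrected theorem. Section V contains the counterexamples, and Section VI concludes.

## II. Mathematical Framework

The feedback laws below are discontinuous, so we specify what a solution is. Let $f(t,\mathbf x)$ be measurable and locally bounded on an open set $\mathcal D$.

**Definition 1.** A *solution* of $\dot{\mathbf x}=f(t,\mathbf x)$ is a locally absolutely continuous curve in $\mathcal D$ such that, for almost every $t$, $\dot{\mathbf x}(t)$ lies in the convex hull of $f(t,\mathbf x(t))$ and the limit values of $f(t,\mathbf y)$ as $\mathbf y\to\mathbf x(t)$.

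This includes classical, Carathéodory and Filippov solutions. The only outside result we use is that, for such $f$, a Filippov solution exists locally from every point of $\mathcal D$ [13, §7].

Suppose $f$ satisfies, on an open set, a non-strict affine inequality whose coefficients are continuous in $\mathbf x$. Taking limits and convex combinations shows that $\dot{\mathbf x}$ satisfies it almost everywhere while a solution is in that set. It is therefore enough to check such inequalities for the feedback itself.

Invariance will follow from an elementary observation. If an absolutely continuous function $h$ starts nonnegative and becomes negative, there are $t_1<t_2$ with

$$h(t_1)=0,\qquad h<0\ \text{ on }(t_1,t_2]. \tag{1}$$

This is impossible if $\dot h\ge0$ almost everywhere just after $t_1$.

Throughout, $\alpha:\mathbb R\to\mathbb R$ is continuous and strictly increasing, with $\alpha(0)=0$.

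## III. Problem and Motivation

The vehicle has state $\mathbf x=(\mathbf p,\psi,v)$ and obeys

$$\dot{\mathbf p}=\mathbf v=v[\cos\psi,\ \sin\psi]^\top,\qquad \dot\psi=r,\qquad \dot v=a .$$

An input is *admissible* if $|r|\le r_{\max}$ and $|a|\le a_{\max}$, where $r_{\max},a_{\max}>0$. There is one obstacle, labeled $i$, with position $\mathbf p_i$ and velocity $\mathbf v_i=v_i[\cos\psi_i,\ \sin\psi_i]^\top$.

**Assumption 1.** The functions $v_i$ and $\psi_i$ are locally absolutely continuous, and almost everywhere

$$0\le v_i\le v_{\max,i},\qquad |\dot v_i|\le a_{\max,i},\qquad |\dot\psi_i|\le r_{\max,i}.$$

### A. Control Objectives

Let $\mathbf r=\mathbf p_i-\mathbf p$ and $d=\|\mathbf r\|$. The vehicle must keep $d\ge d_{\min}$ for a given $d_{\min}>0$, with $0<v\le v_{\max}$. The speed range is an assumption in [1]. Here the controller will enforce it.

### B. The Velocity Obstacle

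Let $\mathbf v_{\mathrm r}=\mathbf v-\mathbf v_i=-\dot{\mathbf r}$, and let $\lambda$ be its direction when it is nonzero. For $d>d_{\min}$, the *collision cone* consists of the directions strictly between the edges

$$\theta_j=\angle\mathbf r+j\beta,\qquad \beta=\arcsin(d_{\min}/d),\qquad j=\pm1 .$$

The normal $\mathbf n_j=[-\sin\theta_j,\ \cos\theta_j]^\top$ satisfies $\mathbf n_j^\top\mathbf r=-jd_{\min}$. Differentiating this identity gives

$$\dot\theta_j=-\frac{\mathbf n_j^\top\mathbf v_{\mathrm r}}{d\cos\beta}=-\frac{\|\mathbf v_{\mathrm r}\|\sin(\lambda-\theta_j)}{d\cos\beta}. \tag{2}$$

For a direction $\theta$, put $c=v_i\cos(\psi_i-\theta)$ and $s=v_i\sin(\psi_i-\theta)$. When $|s|<v$, define

$$q=\sqrt{v^2-s^2},\qquad F(\theta)=\theta+\arcsin(s/v).$$

The VO headings $\psi^\pm_{\mathrm{vo},i}$ of [1] are $F(\theta_\pm)$. The chain rule gives $F'=1-c/q$ and, with $c,s,q$ evaluated at $\theta_j$,

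$$\frac{d}{dt}F(\theta_j)=F'(\theta_j)\,\dot\theta_j+\frac{c\,\dot\psi_i+\dot v_i\sin(\psi_i-\theta_j)-as/v}{q}. \tag{3}$$

Fix a speed margin $\kappa>0$, written $\kappa_{\min}$ in [1], and set

$$\sigma=\arccos\frac{v_{\max,i}}{v_{\max,i}+\kappa}\in\left(0,\tfrac\pi2\right].$$

**Lemma 1.** *Let $v>v_i$.*

*(a) We have $0<F'<2$, so $F$ is an increasing bijection of the circle. Moreover, $F(\lambda)=\psi$.*

*(b) If $v\ge v_i+\kappa$, then $F$ maps every half circle onto an arc of length at least $2\sigma$.*

*Proof.* Since $q^2-c^2=v^2-v_i^2>0$, we have $|c|<q$, and so $0<F'<2$. Also $F(\theta+2\pi)=F(\theta)+2\pi$. Now take $\theta=\lambda$ and let the first coordinate axis point along $\lambda$. Then $\mathbf v_i=(c,s)$ and $\mathbf v=(\pm q,s)$. The first coordinate of $\mathbf v$ exceeds $c$, so it is $q$. Hence $\psi=\lambda+\arcsin(s/v)$.

In (b), $v_i/v\le\cos\sigma$. Thus $|F(\theta)-\theta|\le\pi/2-\sigma$ for all $\theta$, which gives $F(\theta+\pi)-F(\theta)\ge2\sigma$. ∎

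## IV. Safety-Critical Control using Velocity Obstacles

As in [1, Thm. 2], we study an encounter in which both safety filters are switched on.

### A. Nominal Control Laws

In [1], the nominal inputs are $r_{\mathrm d}=-K_r(\psi-\psi_{\mathrm d})$ and $a_{\mathrm d}=-K_a(v-v_{\mathrm d})$. Here $K_r,K_a>0$ are gains, $\psi_{\mathrm d}$ is the bearing of a target, and $v_{\mathrm d}$ is a desired speed. Theorem 1 allows any measurable $r_{\mathrm d}$ and $a_{\mathrm d}$.

### B. Speed Adjustments

The speed barrier of [1] is

$$h_v=\min_{j,k=\pm1}h_v^{k,j},\qquad h_v^{k,j}=v+kv_i\sin(\psi_i-\theta_j)-\kappa .$$

Its *speed program* selects the admissible $a$ closest to $a_{\mathrm d}$ such that

$$\dot h_v^{k,j}\ge-\alpha(h_v)\quad\text{whenever } h_v^{k,j}-h_v\le\epsilon_v, \tag{4}$$

where $\epsilon_v\ge0$. (In [1], $\kappa$ is subtracted after the minimum, so the tolerance there is our $\epsilon_v+\kappa$.)

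We use instead the barrier $\bar h_v=v-v_i-\kappa\le h_v$ and the input

$$a=\operatorname{sat}\big(\max\{a_{\mathrm d},\ \dot v_i-\alpha(\bar h_v)\}\big), \tag{5}$$

where $\operatorname{sat}$ clips to $[-a_{\max},a_{\max}]$ if $v\le v_{\max}$, and to $[-a_{\max},0]$ otherwise. For $v\le v_{\max}$, this is the admissible input closest to $a_{\mathrm d}$ with $\dot{\bar h}_v\ge-\alpha(\bar h_v)$, or $a_{\max}$ if there is no such input.

### C. Obstacle Avoidance

Let $\delta^j=j(\psi-F(\theta_j))$, wrapped to $(-\pi,\pi]$. The *nearest edge* is the index $j$ that minimizes $|\delta^j|$, with ties resolved as $j=+1$. Write $\delta$ for the corresponding $\delta^j$.

The heading barrier of [1] is $h_\psi=\delta-\delta_{\min}$, with $\delta_{\min}\in[0,\pi/2)$. Given $a$, its *steering program* selects the admissible $r$ closest to $r_{\mathrm d}$ such that

$$\dot\delta^j\ge-\alpha(h_\psi)\quad\text{whenever }|\delta^j-\delta|\le\epsilon_\psi, \tag{6}$$

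where $\epsilon_\psi>0$. The nearest edge is always among those constrained. We do not assume that this program is feasible, and complete it by

$$r=\begin{cases}\text{the solution of the steering program}&\text{if it is feasible},\\ j\,r_{\max},\ \ j\text{ the nearest edge}&\text{otherwise}.\end{cases} \tag{7}$$

The closed loop (5), (7) is measurable and locally bounded on $\mathcal D=\{d>d_{\min},\ v>v_i\}$.

On $\mathcal D$, Lemma 1(a) shows that $F$ maps the collision cone onto an arc with distinct endpoints $F(\theta_\pm)$, and that $\psi$ lies in this arc exactly when $\lambda$ lies in the cone. The shortest path from $\psi$ to the nearer endpoint does not pass the other one. Hence $\delta$ is the signed distance from $\psi$ to the arc, negative inside it. In particular, $\delta$ is continuous on $\mathcal D$.

### D. Safety Guarantees

The bounds imposed in [1] are

$$v_{\max}\ge v_{\max,i}+\kappa,\qquad a_{\max}\ge a_{\max,i},\qquad r_{\max}\ge r_{\max,i}+\frac{a_{\max,i}+a_{\max}}{\kappa}. \tag{8}$$

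Let $\mathcal S=\{h_v\ge0,\ h_\psi\ge0,\ v\le v_{\max}\}$. The following statement is disproved in Section V.

**Claim 1** ([1, Thm. 2]). *Under Assumption 1, the bounds (8), and $0<v\le v_{\max}$, the programs (4) and (6) ensure that $\mathbf x(t_0)\in\mathcal S$ implies $\mathbf x(t)\in\mathcal S$ for all $t\ge t_0$.*

The corrected statement concerns the sets

$$\mathcal C_m=\{v_i+\kappa\le v\le v_{\max},\ \ \delta\ge m\}.$$

**Theorem 1.** *Let Assumption 1 and (8) hold, and let $0\le m\le\min\{\delta_{\min},\sigma\}$. Suppose that $\mathbf x(t_0)\in\mathcal C_m$ and $d(t_0)>d_{\min}$. Then the closed loop (5), (7) has a solution, and every maximal solution satisfies*

$$\mathbf x(t)\in\mathcal C_m,\qquad d(t)\ge\min\left\{d(t_0),\ \frac{d_{\min}}{\cos(m/2)}\right\}$$

*on its interval of existence $[t_0,T)$. If $m>0$, then $T=\infty$. If $m=0$, then $T<\infty$ is possible only if $d\to d_{\min}$ as $t\to T$.*

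*Proof.* **Speed.** Where $\bar h_v<0$, the bounds (8) give $v<v_{\max}$ and $a\ge\operatorname{sat}(\dot v_i)=\dot v_i$. Where $v>v_{\max}$, we have $a\le0$. By (1), the inequalities $v_i+\kappa\le v\le v_{\max}$ persist.

**Heading.** Consider a point of the solution with $\delta=m$, and let $j$ be the nearest edge. The complement of the cone is longer than a half circle, so by Lemma 1 its image is longer than $2\sigma\ge2m$. The other edge is therefore strictly farther away, and $j$ remains the nearest edge in a neighborhood.

Since $F(\lambda)=F(\theta_j)+jm$ and $0\le m\le2\sigma$, Lemma 1(b) places $\lambda$ between $\theta_j$ and $\theta_j+j\pi$. So $j\dot\theta_j\le0$ at this point, by (2).

By (3) and $|c|<q$, throughout the neighborhood

$$\dot\delta^j\ge jr-B,\qquad B=jF'(\theta_j)\dot\theta_j+r_{\max,i}+\frac{a_{\max,i}+a_{\max}|s|/v}{q}. \tag{9}$$

At the point considered, the first term of $B$ is nonpositive, $|s|<v$, and $q^2\ge v^2-v_i^2\ge\kappa^2$. Thus $B<r_{\max}$ by (8). By (2), $B$ is continuous in $(t,\mathbf x)$, so $B<r_{\max}$ nearby as well.

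At nearby points with $\delta<m$ we have $h_\psi<0$. If the steering program is feasible there, then $\dot\delta>0$ by (6). If not, then $jr=r_{\max}$ and $\dot\delta>0$ by (9). This excludes (1) for $h=\delta-m$.

**Distance.** Since $\delta\ge m$ and $F'<2$, the angle between $\mathbf v_{\mathrm r}$ and $\mathbf r$ is at least $\beta+m/2$. When $d<d_{\min}/\cos(m/2)$, this exceeds $\pi/2$, so $\dot d>0$. The distance bound follows from (1).

Finally, solutions exist locally by Section II. If $T<\infty$, the state has a limit at $T$, because its derivative is bounded. By maximality this limit is outside $\mathcal D$, which forces $d\to d_{\min}$. For $m>0$, the distance bound rules this out. ∎

Note that $\mathcal C_{\delta_{\min}}=\mathcal S\cap\{v\ge v_i+\kappa\}$. So if $\delta_{\min}\le\sigma$, the inputs (5), (7) keep the vehicle in $\mathcal S$ from every state of $\mathcal S$ with $v\ge v_i+\kappa$ and $d>d_{\min}$. The angular restriction is mild: the margins and obstacle speeds simulated in [1] have $\delta_{\min}=0.05$ and $\sigma>0.4$.

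If $v_{\max,i}=0$, then $\bar h_v=h_v$, $\sigma=\pi/2$ and $\mathcal C_{\delta_{\min}}=\mathcal S$. For $v\le v_{\max}$, our inputs then agree with those of [1] wherever the latter are defined. Theorem 1 thus gives the invariance in Claim 1 for a static obstacle. By Proposition 1 below, the claim fails for all other parameters.

**Remark 1 (Contact).** For $m=0$ the vehicle may graze the circle $d=d_{\min}$, where (2), and hence (6), is undefined. As in [8], a separate rule removes this singularity. For $0<d\le d_{\min}$, set $\beta=\pi/2$ and use the second line of (7). The conclusions of Theorem 1 then hold for all $t\ge t_0$ also when $m=0$.

To see this, it remains to exclude (1) for $h=\delta$ when $d(t_1)\le d_{\min}$. On $(t_1,t_2]$ the direction $\lambda$ is inside the cone, so $\dot d<0$ and $d<d_{\min}$. There $\theta_j=\angle\mathbf r+j\pi/2$, which gives $j\dot\theta_j=-\|\mathbf v_{\mathrm r}\|\cos(\lambda-\theta_j)/d$. For the nearest edge this is negative just after $t_1$, since $\lambda=\theta_j$ at $t_1$. Then (9) gives $\dot\delta>0$, a contradiction. Thus $\delta\ge0$ throughout, so $\dot d\ge0$ wherever $d<d_{\min}$. Hence $d\ge d_{\min}$, and the solution continues for all time.

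## V. Counterexamples

The first two examples hold for every admissible input, so no other controller can rescue Claim 1.

**Proposition 1.** *Take any parameters satisfying (8) with $v_{\max,i}>0$. There are an obstacle of constant velocity and a state in $\mathcal S$, with $d>d_{\min}$, from which every admissible input leaves $\mathcal S$ immediately.*

*Proof.* Let $w=v_{\max,i}$, and take

$$\mathbf p=0,\quad \mathbf p_i=(d,0),\quad \mathbf v_i\equiv(0,w),\quad \psi=\pi,\quad v=\kappa+w\cos\beta .$$

Then $\theta_\pm=\pm\beta$, $h_v=0$ and $v\le v_{\max}$. As $d\downarrow d_{\min}$, we have $F(\theta_\pm)\to\pm\pi/2$, so $\delta^\pm\to\pi/2>\delta_{\min}$. The state is thus in $\mathcal S$ for $d$ close to $d_{\min}$.

The component $g=v-w\cos\theta_+-\kappa\ge h_v$ is initially zero. By (2), at the initial state

$$\dot g\le a_{\max}+w\sin\theta_+\,\dot\theta_+=a_{\max}+\frac{w\sin\beta\,(w-v\tan\beta)}{d}.$$

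The right side tends to $-\infty$ as $d\downarrow d_{\min}$. Fix $d$ so that it is negative. The middle expression is continuous in the state, so it stays negative for a short time under any admissible input. During that time $h_v\le g<0$. ∎

The failure can also be an actual collision.

**Proposition 2.** *There are parameters satisfying (8) and a state in $\mathcal S$ from which every admissible input leads to $d<d_{\min}$.*

*Proof.* Let $d_{\min}=\kappa=1$, $v_{\max,i}=4$, $v_{\max}=5$, $a_{\max,i}=r_{\max,i}=0$ and $a_{\max}=r_{\max}=1/20$. At $t=0$, take

$$\mathbf p=0,\quad \psi=\pi,\quad v=2,\quad \mathbf p_i=(4,0),\quad \mathbf v_i\equiv(-4,0).$$

Then $\sin\beta=1/4$, $h_v=0$ and $\delta^\pm=5\pi/6-\beta>\pi/2$, so the state is in $\mathcal S$. With zero input, both centers reach $(-4,0)$ at $t=2$. Any admissible input has $\|\ddot{\mathbf p}\|\le a_{\max}+5r_{\max}=0.3$ on $[0,2]$. Hence $d(2)\le0.6<d_{\min}$. ∎

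One might read Claim 1 as applying only to solutions along which both programs are feasible. That reading fails too, because $h_\psi$ can jump when $v=v_i$.

**Proposition 3.** *There are parameters satisfying (8) and a solution of the original closed loop (4), (6) that leaves $\mathcal S$ while both programs are feasible.*

*Proof.* Let $d_{\min}=1$, $\kappa=1/4$, $v_{\max,i}=2$, $v_{\max}=3$, $a_{\max}=a_{\max,i}=1$, $r_{\max,i}=0$ and $r_{\max}=8$. Let $\alpha(h)=h$ and $\epsilon_\psi=1$. Near $t=0$, let $\psi_i=0$ and $v_i=1+t$. At $t=0$, take $\mathbf p=0$, $\mathbf p_i=(10,0)$, $\psi=\pi/2$ and $v=v_{\mathrm d}=1$, with the target straight ahead.

At this point $h_v=0.65$ and $|\dot\theta_j|<0.15$, so $a=0$ gives $|\dot h_v^{k,j}|<0.25$. Thus $v\equiv1$ is consistent with the speed program nearby. Also $F(\theta_\pm)=0$ and $\delta^\pm=\pm\pi/2$, so nearby (6) constrains only the nearest edge. There $|h_\psi|<4$, and (3) has modulus less than $1$. The steering program is therefore feasible, and for each fixed edge its solution is a continuous feedback.

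Near this point, with $v=1$,

$$F(\theta_j)=\theta_j-\arcsin\big((1+t)\sin\theta_j\big),$$

so $jF(\theta_j)$ has the sign of $-t$. The nearest edge is thus $+1$ for $t<0$ and $-1$ for $t>0$. Integrate backward from $t=0$ with the first feedback and forward with the second. The resulting solution has $\delta\to\pi/2$ as $t\uparrow0$ and $\delta\to-\pi/2$ as $t\downarrow0$. It is in $\mathcal S$ just before $t=0$ and outside $\mathcal S$ just after. ∎

**Remark 2.** These examples reflect two errors in the proof in [1]. Its equation (42) differentiates the boundary relation $h_v^{k,j}=0$ along the motion, although that relation is only known to hold at one instant. Its equation (44) uses $|c|\le q$, which is equivalent to $v\ge v_i$ and does not follow from $h_v\ge0$.

Finally, the cap $\sigma$ in Theorem 1 cannot be raised.

**Proposition 4.** *Let $v_{\max,i}>0$, $r_{\max,i}>0$, $v_{\max}=v_{\max,i}+\kappa$ and $\sigma<m<\pi/2$. For all sufficiently large $d_{\min}$, there are an obstacle motion satisfying Assumption 1 and a state in $\mathcal C_m$ from which no input keeps the vehicle in $\mathcal C_m$.*

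*Proof.* Let $v_i\equiv v_{\max,i}$, $\psi_i=r_{\max,i}t$ and $\tau=\pi/r_{\max,i}$. Start at $t=0$ with $\mathbf p=0$, $\psi=\pi$, $v=v_{\max}$ and $\mathbf p_i=(d_{\min}+2v_{\max}\tau,\,0)$. Remaining in $\mathcal C_m$ forces $v\equiv v_{\max}$, so $v_i/v=\cos\sigma$.

Displacements on $[0,\tau]$ are bounded independently of $d_{\min}$. Hence $\theta_j\to j\pi/2$ as $d_{\min}\to\infty$, uniformly over time and inputs. At $t=0$ we get $F(\theta_j)\to j\sigma$ and $\delta\to\pi-\sigma>m$, so the initial state is in $\mathcal C_m$. At $t=\tau$ we get $F(\theta_j)\to j(\pi-\sigma)$. The headings with $\delta\ge0$ then form an arc whose length tends to $2\sigma<2m$, so no heading has $\delta\ge m$. ∎

## VI. Conclusions and Future Work

The safe set of [1] cannot be kept invariant with bounded inputs once the obstacle is allowed to move. For one obstacle, the same three bounds do guarantee invariance and collision avoidance under (5) and (7), provided the vehicle starts with a speed advantage of $\kappa$ and the angular margin is at most $\sigma$. In that regime the VO formula is an increasing map of the circle, which is what makes the proof short.

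We have not determined which states with $v<v_i+\kappa$ can be kept safe, and we have not treated several obstacles at once.

## References

[1] A. Haraldsen, M. S. Wiig, A. D. Ames, and K. Y. Pettersen, "Safety-critical control of nonholonomic vehicles in dynamic environments using velocity obstacles," in *Proc. American Control Conf.*, 2024, pp. 3152–3159. Statements and equation numbers refer to arXiv:2310.00713.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[3] P. Glotfelter, I. Buckley, and M. Egerstedt, "Hybrid nonsmooth barrier functions with applications to provably safe and composable collision avoidance for robotic systems," *IEEE Robotics and Automation Letters*, vol. 4, no. 2, pp. 1303–1310, 2019.

[4] T. Kim, "Is your safe controller actually safe? A critical review of CBF tautologies and hidden assumptions," arXiv:2603.06954, 2026.

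[5] A. Chakravarthy and D. Ghose, "Obstacle avoidance in a dynamic environment: A collision cone approach," *IEEE Trans. Systems, Man, and Cybernetics, Part A*, vol. 28, no. 5, pp. 562–574, 1998.

[6] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robotics Research*, vol. 17, no. 7, pp. 760–772, 1998.

[7] J. Huang, J. Zeng, X. Chi, K. Sreenath, Z. Liu, and H. Su, "Dynamic collision avoidance using velocity obstacle-based control barrier functions," *IEEE Trans. Control Systems Technology*, vol. 33, no. 5, pp. 1601–1615, 2025.

[8] A. Kashiri and Y. Yazıcıoğlu, "SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance," arXiv:2610.08332, 2026.

[9] C. K. Sah, B. Banday, and J. Keshavan, "Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles," arXiv:2609.37126, 2026.

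[10] E. Lalish, K. A. Morgansen, and T. Tsukamaki, "Decentralized reactive collision avoidance for multiple unicycle-type vehicles," in *Proc. American Control Conf.*, 2008.

[11] M. S. Wiig, K. Y. Pettersen, and T. R. Krogstad, "A 3D reactive collision avoidance algorithm for nonholonomic vehicles," in *Proc. IEEE Conf. Control Technology and Applications*, 2018.

[12] A. Haraldsen, M. S. Wiig, and K. Y. Pettersen, "Vehicle safety of the velocity obstacle algorithm," in *Proc. IEEE Conf. Decision and Control*, 2020.

[13] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
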